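\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Interpolation without a Gaussian Marginal:\\ Planning with Near-Optimal Contrastive Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does a line between two learned representations tell us what happened between two observations? Eysenbach, Myers, Salakhutdinov and Levine derived a Gaussian posterior over intermediate contrastive representations by assuming an isotropic Gaussian marginal and an exactly optimal critic. For stationary data, we replace the first assumption by a non-collapse condition and relax the second. At an exact optimum, representations whose distribution is not singular must form a Gauss--Markov chain. If the infoNCE loss is within $\eps$ of the Bayes loss, the closed-form waypoint is within a power of $\eps$ of the true posterior mean, and the Gaussian posterior is within $O(1/\sqrt{\log(1/\eps)})$ of the true one in Wasserstein distance. The second rate is optimal, and the first is optimal up to the value of the exponent. Both bounds hold even when the marginal is far from Gaussian.
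\end{abstract}

\section{Introduction}

Choosing subgoals for a robot and filling a gap in a recording pose the same question: given two observations of a time series, what lies between them? Eysenbach et al.~\cite{eys} proposed answering it with temporal contrastive learning. Their main theorem says that the representation of an intermediate state has a Gaussian posterior whose mean is linear in the representations of the endpoints. It rests on two hypotheses:
\begin{itemize}
\item[(G)] the marginal distribution of the representations is $\gN(0,cI)$;
\item[(O)] the exponentiated critic equals the true density ratio, up to a constant factor.
\end{itemize}
Their support for (G) is a maximum-entropy heuristic. They leave open whether the hypotheses can always be met, and how violations affect inference. Could the contrastive loss itself certify that interpolation works?

We show that it can, provided the representations have not collapsed. Our starting point is a balance equation that stationarity imposes on any good critic (Lemma~\ref{lem:balance}). Solving it shows that, at an exact optimum, the representations are either singular or jointly Gaussian (Theorem~\ref{thm:exact}). This also answers the first open question. For stationary data, (G) and (O) never hold together as written. They become compatible when the factor in (O) may depend on the initial state, and the theorem of \cite{eys} is then the isotropic case of Theorem~\ref{thm:exact}.

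Our main result (Theorem~\ref{thm:one}) answers the second question: \emph{for non-collapsed representations, a small excess loss implies that the waypoint posterior is close to an explicit Gaussian.} The proof cannot go through an approximate version of (G), because the loss can be arbitrarily close to optimal while the marginal is nearly uniform on a maze. We work locally instead, and use the dynamics to pass from small neighborhoods to large ones. Theorem~\ref{thm:many} treats any number of waypoints, and Theorem~\ref{thm:lower} gives lower bounds.

\section{Related Work}

\paragraph{Planning with contrastive representations.}
The closest work is \cite{eys}, from which we take the parametrization, the inference problem and the tridiagonal form of the answer. Syed et al.~\cite{syed} and Shen et al.~\cite{shen} build on that model and keep its Gaussian premise. Park et al.~\cite{park} develop a spherical counterpart, assuming a Bayes-optimal critic and a uniform marginal. We prescribe no marginal and allow a suboptimal critic.

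\paragraph{Gaussianity and identifiability.}
Extending the uniformity analysis of Wang and Isola~\cite{wang}, Betser et al.~\cite{betser} obtain Gaussian projections as the dimension tends to infinity, under alignment assumptions. Our dimension is fixed. Identifiability results \cite{zimm,laiz,mik} posit a latent model for the data and show that learning recovers it. Klindt et al.~\cite{klindt} prove exact and approximate recovery, with consequences for planning, when the latents follow an Ornstein--Uhlenbeck process. They also characterize Gaussian latents within a class of additive-noise models. We assume no latent model. That excess infoNCE loss is a relative entropy is well known \cite{poole,zimm}.

\paragraph{Analytic tools.}
The dichotomy in Theorem~\ref{thm:exact} adapts an idea from rate--distortion theory \cite{fix,rose}: a Gaussian convolution that is constant on a large enough set is constant everywhere. Logarithmic rates and oscillating counterexamples are familiar from Gaussian deconvolution \cite{fan}. We follow Kovrijkine~\cite{kov} in applying a Remez inequality on a ball where an analytic function grows slowly. Our last step uses the characteristic-function form of Stein's method \cite{tikh}.

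\section{Preliminaries}

Let $X_0,X_1,\dots$ be a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal $p$. One step of $P$ generates a positive pair. For instance, $P$ may be the discounted occupancy kernel of a stationary time series. Stationarity says that both members of a pair have the same marginal, as is implicitly assumed in \cite[App.~A.1--A.2]{eys}.

Fix a measurable encoder $\psi$ with values in $\R^k$ and a $k\times k$ matrix $A$. Put
\[
Z_j=\psi(X_j),\qquad D_j=AZ_j-Z_{j+1},\qquad \mu=\Law(Z_0),\qquad \nu=\mu*\varphi,
\]
where $\varphi$ is the density of $\gamma=\gN(0,I)$. We write $B(z,r)$ for a closed ball, $|E|$ for Lebesgue measure, $A_\#\mu$ for the law of $AZ_0$, and $W_1$ for the 1-Wasserstein distance.

\paragraph{Contrastive learning.}
The critic $-\frac12|A\psi(x)-\psi(x')|^2$ defines a model kernel $Q$ and an \emph{excess loss} $\mathcal E$:
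\[
Q(x,dx')=\frac{\varphi(A\psi(x)-\psi(x'))}{\nu(A\psi(x))}\,p(dx'),\qquad
\mathcal E=\E\,\KL\bigl(P(X_0,\cdot)\,\|\,Q(X_0,\cdot)\bigr).
\]
The large-batch infoNCE objective is $\E\log\frac{dQ(X_0,\cdot)}{dp}(X_1)$. When the mutual information $I(X_0;X_1)$ is finite, it is the optimum over all critics, and $\mathcal E$ is the gap to it. The symmetrized objective of \cite{eys} adds a second nonnegative gap, so a bound on the symmetrized excess is also a bound on $\mathcal E$.

\subsection{Key assumptions}

\begin{assumption}[Near-optimality]\label{as:loss}
$\mathcal E\le\eps$, where $0<\eps\le\frac12$.
\end{assumption}

We have $\mathcal E=0$ exactly when (O) holds with a factor that may depend on the initial state. In particular, (O) implies Assumption~\ref{as:loss} for every $\eps$.

\begin{assumption}[Non-collapse]\label{as:reg}
The law $\mu$ has a density, also written $\mu(z)$. With $m(z)=\mu(B(z,1))$, there is $M\ge1$ such that
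\[
\|A\|,\ \|A^{-1}\|\le M,\qquad \E|D_0|^2\le M,\qquad
\E\Bigl[\bigl(\mu(Z_0)/m(Z_0)\bigr)^{1/M}\Bigr]\le M .
\]
\end{assumption}

The last condition says that the density is rarely much larger than its local average. It requires no smoothness, symmetry or full support. For invertible $A$, Assumption~\ref{as:reg} holds whenever the density is bounded and the norm constraint $\E|Z_0|^2\le ck$ of \cite{eys} is met (Appendix~\ref{app:examples}).

\section{A Small Contrastive Loss Makes Interpolation Accurate}

\subsection{Stationarity Imposes a Balance Equation}

Our analysis compares the law of $AZ_0$ with the smoothed marginal $\nu$. Define
\[
w(du)=\frac{(A_\#\mu)(du)}{\nu(u)},\qquad F=w*\varphi,\qquad \rho_y(dv)=\varphi(v)\,w(y+dv).
\]
The measure $w$ is locally finite, and $\rho_y$ has total mass $F(y)\in(0,\infty]$.

\begin{lemma}\label{lem:balance}
If $X_0\sim p$ and $X_1\sim Q(X_0,\cdot)$, then $(Z_1,D_0)$ has law $\mu(dy)\rho_y(dv)$. Moreover, $\int|F-1|\,d\mu\le\sqrt{2\mathcal E}$.
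\end{lemma}

Lebesgue measure solves the equation $w*\varphi=1$, and it is the solution that gives Gaussian posteriors. The difficulty is that the lemma constrains $F$ only where the representations lie.

\subsection{Optimal Representations Are Gaussian or Singular}

For $n\ge1$, let $\Lambda$ be the block tridiagonal matrix with $n$ diagonal blocks $I+A^TA$, superdiagonal blocks $-A^T$ and subdiagonal blocks $-A$. It is positive definite. Put $\Sigma=\Lambda^{-1}$, with $k\times k$ blocks $\Sigma_{jl}$, and
\[
\bar z_j=\Sigma_{j1}AZ_0+\Sigma_{jn}A^TZ_{n+1}\qquad(1\le j\le n).
\]
Thus $\gN(\bar z,\Sigma)$ has density proportional to $\prod_{j=0}^n\varphi(Az_j-z_{j+1})$, with $z_0=Z_0$ and $z_{n+1}=Z_{n+1}$.

\begin{theorem}\label{thm:exact}
Suppose $\mathcal E=0$ and $\mu$ is not concentrated on a Lebesgue-null set. Then all eigenvalues of $A$ have modulus greater than $1$, and for every $n$,
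\[
\mu=\gN\Bigl(0,\sum_{j\ge1}A^{-j}(A^{-j})^T\Bigr),\qquad
\Law(Z_1,\dots,Z_n\mid X_0,X_{n+1})=\gN(\bar z,\Sigma).
\]
Every such matrix $A$ occurs for some chain and encoder.
\end{theorem}

Appendix~\ref{app:exact} proves the lemma and the theorem. The marginal is $\gN(0,cI)$ exactly when $A^TA=\frac{c+1}{c}I$. In that case $I+A^TA$ equals the precision $\frac{c}{c+1}A^TA+\frac{c+1}{c}I$ found in \cite{eys}.

A constant factor in (O) would make $\nu(AZ_0)$ almost surely constant. This is impossible when $\mu$ is a nondegenerate Gaussian and $A$ is invertible. So (O), read literally, forces $\mu$ to be singular and excludes (G).

\subsection{Planning with One Waypoint}

For $n=1$ we have $\Sigma=(I+A^TA)^{-1}$ and $\bar z_1=\Sigma(AZ_0+A^TZ_2)$. We compare this Gaussian with the posterior under the true dynamics, given the raw endpoint observations.

\begin{theorem}\label{thm:one}
There are $C,\kappa>0$, depending only on $k$ and $M$, such that under Assumptions~\ref{as:loss} and~\ref{as:reg},
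\begin{align*}
\E\bigl|\E[Z_1\mid X_0,X_2]-\bar z_1\bigr|&\le C\eps^{\kappa},\\
\E\,W_1\bigl(\Law(Z_1\mid X_0,X_2),\ \gN(\bar z_1,\Sigma)\bigr)&\le \frac{C}{\sqrt{\log(1/\eps)}} .
\end{align*}
\end{theorem}

The proof occupies Appendices~\ref{app:tools}--\ref{app:main}. If $F$ is very close to $1$ on a ball around $Z_1$, then $w$ is finely spread over a larger ball. This makes $\mu$ finely spread around the predecessor $Z_0$, and the balance equation then forces $F$ to be very close to $1$ on a ball of twice the radius around $Z_0$. Since $Z_0$ and $Z_1$ have the same law, most representations must already have the largest radius that the loss allows, of order $\sqrt{\log(1/\eps)}$.

Three examples show the roles of the hypotheses.

\paragraph{Example 1:} If $A=\alpha I$ with $\alpha>1$, the only nonsingular marginal with $\mathcal E=0$ is $\gN(0,I/(\alpha^2-1))$. The waypoint is $\frac{\alpha}{1+\alpha^2}(Z_0+Z_2)$.

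\paragraph{Example 2:} Let $\mathcal M$ be a maze, that is, a fixed finite union of cubes, dilated by a factor $t\ge1$. Draw pairs with density proportional to $\varphi(x-x')$ on $\mathcal M\times\mathcal M$, and take $\psi=\mathrm{id}$ and $A=I$. The symmetrized excess is $O(1/t)$, and $M$ can be chosen independently of $t$ (Appendix~\ref{app:examples}). Theorem~\ref{thm:one} therefore justifies the midpoint as $t\to\infty$, although the marginal is nearly uniform on the maze.

\paragraph{Example 3:} Let the states be $\pm1$, with staying $e^2$ times as likely as switching, and take $\psi=\mathrm{id}$ and $A=1$. Then (O) holds exactly. Given $Z_0=Z_2=1$, the posterior mean is $\tanh2$, whereas $\bar z_1=1$. Some non-collapse condition is therefore necessary.

\subsection{Planning with Many Waypoints}

Errors propagate along a plan through the matrix $\Sigma$.

\begin{theorem}\label{thm:many}
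There are $C,\kappa>0$, depending only on $k$ and $M$, such that the following holds under Assumptions~\ref{as:loss} and~\ref{as:reg}. For all $1\le j\le n$, with $\Gamma=\sum_{l=1}^n\|\Sigma_{jl}\|$,
\begin{align*}
\E\bigl|\E[Z_j\mid X_0,X_{n+1}]-\bar z_j\bigr|&\le C\,\Gamma\eps^{\kappa},\\
\E\,W_1\bigl(\Law(Z_j\mid X_0,X_{n+1}),\ \gN(\bar z_j,\Sigma_{jj})\bigr)&\le \frac{C}{\sqrt{\log(1/\eps)}}+C\,\Gamma^2\eps^\kappa .
\end{align*}
\end{theorem}

Theorem~\ref{thm:one} is the case $n=1$, where $\Gamma\le1$.

\paragraph{Special case.}
Let $A=\alpha O$ with $O$ orthogonal. The substitution $z_j=O^jy_j$ reduces $\Lambda$ to the scalar tridiagonal matrix with entries $1+\alpha^2$ and $-\alpha$. For $\alpha>1$ this gives $\Gamma\le(\alpha-1)^{-2}$, so both bounds are uniform in the horizon. For $A=I$ it gives $\Gamma=j(n+1-j)/2$, and $\bar z_j=(1-\frac{j}{n+1})Z_0+\frac{j}{n+1}Z_{n+1}$ is linear interpolation.

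\section{Lower Bounds}

The gap between the two rates is real. Fine ripples in the marginal are almost invisible to the loss. They survive in the posterior, but nearly cancel in its mean.

\begin{theorem}\label{thm:lower}
For each $k$ there is $M$ with the following property. For every $\alpha\in(1,2]$ and all sufficiently small $\eps$, some chain and encoder satisfy Assumptions~\ref{as:loss} and~\ref{as:reg} with $A=\alpha I$, and the two errors in Theorem~\ref{thm:one} are at least
\[
c_\alpha\,\eps^{\alpha^2/(2+2\alpha^2)}\qquad\text{and}\qquad \frac{c_\alpha}{\sqrt{\log(1/\eps)}}
\]
respectively, where $c_\alpha>0$ does not depend on $\eps$.
\end{theorem}

The construction is in Appendix~\ref{app:lower}. It shows that the Wasserstein rate is optimal and, letting $\alpha\downarrow1$, that no exponent $\kappa>\frac14$ is possible.

\section{Discussion}

Gaussian waypoint posteriors do not require a Gaussian marginal. They follow from a nearly optimal quadratic critic, a shared marginal for past and future, and the absence of collapse. The posterior mean, which is what an interpolating planner uses, is much more stable than the full posterior.

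\paragraph{Limitations.}
The bounds concern the population loss on stationary data and are averaged over endpoints. We do not claim that every chain admits an encoder with small excess loss. Representations confined to a lower-dimensional manifold are not covered. The constants depend on $k$ and are not explicit, and the best exponent $\kappa$ remains open.

\begin{thebibliography}{99}\small
\bibitem{eys} B. Eysenbach, V. Myers, R. Salakhutdinov, S. Levine. Inference via interpolation: Contrastive representations provably enable planning and inference. \emph{NeurIPS}, 2024. arXiv:2403.04082.
\bibitem{syed} Y. Syed, V. Parimi, B. Williams. MoMo: Conditioned contrastive representation learning for preference-modulated planning. arXiv:2605.08512, 2026.
\bibitem{shen} T. Shen, C. Chuck, F. Feng, B. Huang. Learning object manipulation from scratch via contrastive interaction. arXiv:2606.11525, 2026.
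\bibitem{park} J. Park, S. Son, J. Shin, J. Lee, H. J. Kim, B. Eysenbach. Hyperspherical contrastive representations unlock planning and exploration. arXiv:2610.20409, 2026.
\bibitem{wang} T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. \emph{ICML}, 2020.
\bibitem{betser} R. Betser, E. Gofer, M. Y. Levi, G. Gilboa. InfoNCE induces Gaussian distribution. \emph{ICLR}, 2026.
\bibitem{zimm} R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. \emph{ICML}, 2021.
\bibitem{laiz} R. Gonz\'alez Laiz, T. Schmidt, S. Schneider. Self-supervised contrastive learning performs non-linear system identification. arXiv:2410.14673, 2024.
\bibitem{mik} F. Mikulasch, F. Zenke. Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517, 2026.
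\bibitem{klindt} D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
\bibitem{poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. \emph{ICML}, 2019.
\bibitem{fix} S. L. Fix. Rate distortion functions for squared error distortion measures. \emph{Allerton Conference}, 1978.
\bibitem{rose} K. Rose. A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inform. Theory} 40, 1994.
\bibitem{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1991.
\bibitem{kov} O. Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.} 129, 2001.
\bibitem{tikh} A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 1980.
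\bibitem{bg} Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{rans} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}

\appendix
\section{Proofs}

Write $G=F-1$. For complex vectors, $\zeta\cdot\zeta'$ is the bilinear product. Completing the square gives
\begin{equation}\label{eq:laplace}
\int e^{\zeta\cdot v}\rho_y(dv)=e^{\zeta\cdot\zeta/2}F(y+\zeta).
\end{equation}
Standard properties of Laplace transforms now give two facts.
\begin{itemize}
\item[(F1)] For each $y$, the function $x\mapsto e^{|x-y|^2/2}F(x)$ is convex.
\item[(F2)] If $F$ is finite on an open set $U$, it extends holomorphically to $U+\ii\R^k$, with $|F(x+\ii s)|\le e^{|s|^2/2}F(x)$.
\end{itemize}

\subsection{Proofs of Lemma~\ref{lem:balance} and Theorem~\ref{thm:exact}}\label{app:exact}

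\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Under $Q$, the pair $(AZ_0,Z_1)$ has law $w(du)\varphi(u-y)\mu(dy)$. This is the first claim. In particular, $Z_1$ has law $F\mu$ under $Q$, while it has law $\mu$ under $P$. Data processing gives $\KL(\mu\|F\mu)\le\mathcal E$, and Pinsker's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By the lemma, $F=1$ holds $\mu$-almost everywhere, hence on a set of positive Lebesgue measure. By (F1), the set $\{F<\infty\}$ is convex, so its boundary is null. On its connected interior, $F$ is real analytic and equals $1$ on a set of positive measure. Thus $F\equiv1$ there. For an interior point $y$, \eqref{eq:laplace} shows that $\rho_y$ and $\gamma$ have the same Laplace transform near $0$. Hence $\rho_y=\gamma$, and $w$ is Lebesgue measure.

It follows that $A_\#\mu=\mu*\gamma$. This measure has a density, so $A$ is invertible. Iterating the identity for characteristic functions gives
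\[
\hat\mu(\xi)=\hat\mu\bigl((A^{-l})^T\xi\bigr)\exp\Bigl(-\tfrac12\sum_{j=1}^l|(A^{-j})^T\xi|^2\Bigr).
\]
Since $|\hat\mu|\le1$ and $\hat\mu\neq0$ near $0$, the series converges for small $\xi$, and so for all $\xi$. Therefore $A^{-l}\to0$, and letting $l\to\infty$ identifies $\mu$.

For the chain with kernel $Q$, the law of $(Z_1,\dots,Z_n)$ given $(X_0,X_{n+1})$ is proportional to
\begin{equation}\label{eq:bridge}
\prod_{j=0}^n\varphi(Az_j-z_{j+1})\prod_{j=1}^n\frac{\mu(dz_j)}{\nu(Az_j)} .
\end{equation}
Here $P=Q$ almost everywhere and $\mu(dz)/\nu(Az)=|\det A|\,dz$, which gives $\gN(\bar z,\Sigma)$.

Conversely, given $A$, define $\mu$ by the stated formula. Let $Z_1\sim\mu$ and $D_0\sim\gamma$ be independent, and put $Z_0=A^{-1}(Z_1+D_0)$. Then $Z_0\sim\mu$, and by Bayes' rule the forward kernel is $Q$ with $\psi=\mathrm{id}$.
\end{proof}

\subsection{Analytic Tools}\label{app:tools}

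We use two classical inequalities.

\emph{Two constants} \cite{rans}. Let $f$ be holomorphic near the closed upper half-disc of radius $r$. Suppose $|f|\le a$ on the diameter and $|f|\le ae^{K}$ on the arc, where $K\ge0$. Then $|f(\ii s)|\le a\exp(4Ks/(\pi r))$ for $0\le s\le r$, because the arc has harmonic measure $\frac4\pi\arctan(s/r)$ at $\ii s$. In several variables we apply this to $t\mapsto f(x+ts/|s|)$ to bound $f(x+\ii s)$.

\emph{Remez} \cite{bg}. If $g$ is a real polynomial of degree at most $N$ and $E$ is a subset of positive measure of a ball $B\subset\R^k$, then $\sup_B|g|\le(4k|B|/|E|)^N\sup_E|g|$.

\begin{lemma}\label{lem:jet}
Let $0<\delta\le\frac12$, $N\ge1$ and $q=(2N+1)(N+1)$. Let $E\subset B(0,1)$ have $|E|\ge\delta$. Suppose $g$ is holomorphic with $|g|\le1$ on the complex $\delta$-neighborhood of $E$, is real at real points, and satisfies $|g|\le\delta^q$ on $E$. Then at some $t\in E$, all derivatives of $g$ of order at most $N$ are bounded by $C_{k,N}\,\delta$.
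\end{lemma}

\begin{proof}
Put $r=\delta^{2N+2}$. Covering $B(0,1)$ by $O(r^{-k})$ balls of radius $r/2$ gives $t\in E$ with $|E\cap B(t,r)|\ge c_k\delta r^k$. Let $g_N$ be the Taylor polynomial of degree $N$ at $t$. By Cauchy's estimates, $|g-g_N|\le2(r/\delta)^{N+1}=2\delta^q$ on $B(t,r)$. The Remez inequality gives $\sup_{B(t,r)}|g_N|\le C_{k,N}\delta^{q-N}$. By equivalence of norms on polynomials, the derivatives at $t$ are at most a constant times $r^{-N}\delta^{q-N}=\delta$.
\end{proof}

Until the end of Appendix~\ref{app:main}, $C$ and $c$ denote positive constants depending only on $k$ and $M$. Fix a nonzero real Schwartz function $H_0$ with $|H_0|\le1$ and Fourier support in $B(0,\frac12)$. Choose $r_0$ so large that $H(x)=(1-|x|^2/r_0^2)H_0(x)^2$ has positive integral. Then $H\le\mathbf 1_{B(0,r_0)}$, and $H$ has Fourier support in $B(0,1)$.

For a constant $\lambda$ chosen in the next lemma, call a point $y$
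\begin{itemize}
\item \emph{$R$-flat} if $|G|\le e^{-\lambda R^2}$ on $B(y,R)$;
\item \emph{$R$-filled} if $w(B(u,r_0/R))\ge R^{-k-1}$ for all $u\in B(y,8MR)$, and $\rho_y(|v|>R)\le e^{-R^2/4}$.
\end{itemize}
An $R$-flat point is $R'$-flat for every $R'\le R$.

\begin{lemma}\label{lem:flat}
There is $\lambda=\lambda(k,M)\ge24$ such that, for all $R$ sufficiently large in terms of $k$ and $M$, every $R$-flat point $y$ is $R$-filled and satisfies
\begin{align}
\rho_y(|v|>r)&\le Ce^{-2r^2/5}&&(0\le r\le R),\label{eq:tail}\\
\Bigl|\int e^{\zeta\cdot v}(\rho_y-\gamma)(dv)\Bigr|&\le e^{-\lambda R^2/4}&&(\zeta\in\mathbb C^k,\ |\zeta|\le R/4).\label{eq:fourier}
\end{align}
\end{lemma}

\begin{proof}
For a unit vector $u$, \eqref{eq:laplace} and Markov's inequality give $\rho_y(u\cdot v>0.9r)\le2e^{-0.4r^2}$. A union bound over a finite net proves \eqref{eq:tail}, and with it the tail condition for being $R$-filled.

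Let $\Delta(\zeta)$ be the integral in \eqref{eq:fourier}. For $|\zeta|<R$ it is holomorphic and bounded by $3e^{R^2/2}$. At real points it is bounded by $e^{R^2/2-\lambda R^2}$. The two-constants inequality with radius $R/2$ gives $|\Delta(\zeta)|\le3e^{R^2/2-\lambda R^2/3}$ for $|\zeta|\le R/4$. This proves \eqref{eq:fourier}.

To reach beyond the radius $R$, we truncate $\rho_y$. Cauchy's estimates give, for all $\zeta$ and $j$,
\begin{equation}\label{eq:moments}
\frac1{j!}\Bigl|\int(\zeta\cdot v)^j(\rho_y-\gamma)(dv)\Bigr|\le(4|\zeta|/R)^je^{-\lambda R^2/4}.
\end{equation}
Let $\beta=k(18eM)^2$, let $d\in[\beta R^2,2\beta R^2]$ be an even integer, and put $T=e\sqrt{kd}$. Then $9MRT\le d/2$ and $T\ge9MR$. If $\lambda$ is large in terms of $\beta$, then \eqref{eq:moments} gives, for each coordinate,
\[
\int v_l^d\,d\rho_y\le d^{d/2}+d^{d/2}(4\sqrt{2\beta})^de^{-\lambda R^2/4}\le2d^{d/2}.
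\]
Hence $(|v|/T)^d$ has integral at most $2e^{-d}$ under each of $\rho_y$ and $\gamma$. For $|\zeta|\le9MR$, termwise comparison in the two cases $|v|\le T$ and $|v|>T$ shows that
\[
\Bigl|\mathbf 1_{|v|\le T}\,e^{\zeta\cdot v}-\sum_{j<d}\frac{(\zeta\cdot v)^j}{j!}\Bigr|\le(|v|/T)^de^{9MRT}.
\]
Integrating, and increasing $\lambda$ if necessary, we obtain
\begin{equation}\label{eq:trunc}
\Bigl|\int_{|v|\le T}e^{\zeta\cdot v}(\rho_y-\gamma)(dv)\Bigr|\le4e^{-d/2}+d(36M)^de^{-\lambda R^2/4}\le e^{-R^2}.
\end{equation}

Now let $|v_0|\le8MR$, and integrate $H(R(v-v_0))\,e^{v_0\cdot v-|v_0|^2/2}$ over $|v|\le T$. Against $\rho_y$, the integral is at most $w(B(y+v_0,r_0/R))$. Against $\gamma$, it is $R^{-k}(\varphi(0)\int H+o(1))$ as $R\to\infty$, uniformly in $v_0$. By Fourier inversion for $H$ and \eqref{eq:trunc}, the two integrals differ by at most $Ce^{-R^2}$. So $y$ is $R$-filled for large $R$.
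\end{proof}

\subsection{Most Representations Are Flat}\label{app:boot}

We choose the remaining constants in the following order, all in terms of $k$ and $M$: a large radius $R_0$, a large integer $N$, and a small $c_0\in(0,1]$. With $q=(2N+1)(N+1)$, define $\eta$ and $\tau$ by
\[
\tau=\eta^{6M+6},\qquad \eps^{1/4}=\eta\,\tau^{2q}.
\]
Both are fixed positive powers of $\eps$. We take $\eps$ sufficiently small in terms of $k$ and $M$, and consider only radii with $R_0\le R\le\sqrt{c_0\log(1/\eta)}$.

Define the bad set
\[
\bad=\{x:|G(x)|>\eps^{1/4}\}\cup\{x:\mu(x)>\eta^{-6M}m(x)\}.
\]
Lemma~\ref{lem:balance}, Assumption~\ref{as:reg} and Markov's inequality give $\mu(\bad)\le C\eta^6$. Put $r_*=\eta^{-1/k}$. Call $z$ \emph{typical} if $z\notin\bad$, $m(z)>0$, and
\[
\mu(\bad\cap B(z,r_*))\le\eta^4m(z),\qquad(\mu+A_\#\mu)(B(z,r_*))\le\eta^{-2}m(z).
\]
The integral of $1/m$ against $\mu$ over a ball of diameter $1$ is at most $1$. Covering and Fubini's theorem therefore give, for any finite measure $\sigma$,
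\[
\int\frac{\sigma(B(z,r_*))}{m(z)}\,\mu(dz)\le C\eta^{-1}\sigma(\R^k).
\]
By Markov's inequality, $Z_0$ is typical with probability at least $1-C\eta$.

If $z$ is typical, the density is at most $\eta^{-6M-2}m(z)$ on $B(z,r_*-1)\setminus\bad$. Consequently
\begin{equation}\label{eq:thick}
E\subset B(z,r_*-1),\quad\mu(E)\ge\eta^3m(z)\qquad\Longrightarrow\qquad|E\setminus\bad|\ge\tau .
\end{equation}

\begin{lemma}\label{lem:start}
Every typical point $y$ is $R_0$-filled.
\end{lemma}

\begin{proof}
By \eqref{eq:thick}, the set $E_0=B(y,1)\setminus\bad$ has measure at least $\tau$. By (F1), $F\le2e^{1/2}$ on its convex hull. This hull lies in a unit ball, so its points within distance $2\tau^2$ of its boundary have measure at most $C\tau^2$. Removing them from $E_0$ leaves a set $E$ with $|E|\ge\tau^2$. By (F2), $|G|\le7$ on the complex $\tau^2$-neighborhood of $E$. Apply Lemma~\ref{lem:jet} to $G/7$ with $\delta=\tau^2$. By \eqref{eq:laplace}, there is $t\in B(y,1)$ such that the moments of $\rho_t$ up to order $N$ are within $C_{k,N}\tau^2$ of those of $\gamma$. Also $F(y)\le1+\eps^{1/4}$.

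We claim that these two properties make $y$ $R_0$-filled, for any locally finite measure $w$, once $N$ is large and the two errors are small in terms of $k,M,R_0$. Otherwise there is a sequence of counterexamples with $N\to\infty$ and errors tending to $0$. Translate so that $t=0$. By the method of moments, $\rho_0\to\gamma$ weakly, so $w$ converges vaguely to Lebesgue measure. Hence, uniformly for $u$ in bounded sets,
\[
w(B(u,r_0/R_0))\to|B(0,r_0/R_0)|>R_0^{-k-1}.
\]
Moreover, $\rho_y(|v|>R_0)=F(y)-\int_{B(y,R_0)}\varphi(u-y)\,w(du)$ has upper limit at most $\gamma(|v|>R_0)<e^{-R_0^2/4}$. Both strict inequalities hold because $R_0$ is large. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:double}
If $y$ and $z$ are typical, $y$ is $R$-filled and $|Az-y|\le R$, then $z$ is $2R$-flat.
\end{lemma}

\begin{proof}
Put $h=Mr_0/R\le1$.

\emph{(a) Every small ball near $z$ contains many good points.}
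Let $x\in B(z,7R)$, so that $|Ax-y|\le8MR$. On $B(Ax,r_0/R)$ we have $\nu\ge e^{-CR^2}m(y)$. Since $A_\#\mu=\nu w$ and $c_0$ is small,
\[
\mu(B(x,h))\ge(A_\#\mu)(B(Ax,r_0/R))\ge R^{-k-1}e^{-CR^2}m(y)\ge\eta\,m(y).
\]
Since $y$ is typical, $m(z)\le(A_\#\mu)(B(y,R+M))\le\eta^{-2}m(y)$. Now \eqref{eq:thick} gives $|B(x,h)\setminus\bad|\ge\tau$.

\emph{(b) $F$ is bounded near $z$.}
Let $x\in B(z,6R)$. By (a), for every unit vector $u$, the ball $B(x+2u,1)$ contains a point where $F\le2$. No hyperplane separates these points from $x$, so $x$ lies in their convex hull. By (F1), $F(x)\le2e^{9/2}$. By (F2), $|G(x+\ii s)|\le Ce^{|s|^2/2}$ whenever $|x-z|<6R$.

\emph{(c) If flatness fails, $G$ grows slowly on some small ball.}
Suppose $|G|>e^{-4\lambda R^2}$ somewhere in $B(z,2R)$. Put $\tilde G(\zeta)=G(\zeta)e^{-\lambda(\zeta-z)\cdot(\zeta-z)}$, and let $\Psi$ be the maximum of $|\tilde G|$ on $B(z,5R)$. Then $\Psi>e^{-8\lambda R^2}$. Outside $B(z,3R)$, part (b) bounds $|\tilde G|$ on this ball by $Ce^{-9\lambda R^2}$, so the maximum is attained at some $x_*\in B(z,3R)$.

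For $x\in B(z,5R)$ and $|s|\le R$, part (b) also gives $|\tilde G(x+\ii s)|\le Ce^{(\lambda+1/2)R^2}\le\Psi e^{10\lambda R^2}$. The two-constants inequality with radius $R$ then yields
\[
|\tilde G(x+\ii s)|\le\Psi e^{13\lambda R|s|}\qquad(|x-x_*|\le5h,\ |s|\le5h).
\]
Recall that $Rh=Mr_0$. On the complex ball of radius $5h$ about $x_*$, both this exponential and the ratios between values of the Gaussian weight are therefore bounded. Hence $|G|\le K|G(x_*)|$ on that ball, where $K$ depends only on $k$, $M$ and $\lambda$.

\emph{(d) This contradicts (a).}
The function $g(\zeta)=G(x_*+h\zeta)/(K|G(x_*)|)$ is bounded by $1$ for $|\zeta|\le5$, and $|g(0)|=1/K$. By (a), on a subset of $B(0,1)$ of measure at least $\tau$,
\[
|g|\le\eps^{1/4}e^{8\lambda R^2}\le\eps^{1/4}/\eta\le\tau^q .
\]
Lemma~\ref{lem:jet} gives $t\in B(0,1)$ at which the derivatives up to order $N$ are at most $C_{k,N}\tau$. Expand $g(0)$ about $t$. By Cauchy's estimates on the ball of radius $4$, the homogeneous term of degree $j$ is at most $4^{-j}$. Thus $1/K\le C_{k,N}\tau+4^{-N}/3$. This is false if $4^N\ge K$ and $\eps$ is small.
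\end{proof}

Let $R_j=2^jR_0$, and let $J$ be the largest index with $R_J^2\le c_0\log(1/\eta)$. Then $R_J^2$ is comparable to $\log(1/\eps)$.

\begin{lemma}\label{lem:most}
$\Pr(Z_0\text{ is not }R_J\text{-flat})\le Ce^{-R_J^2/5}$.
\end{lemma}

\begin{proof}
For typical $y$, let $\ell(y)$ be the largest $j\le J$ such that $y$ is $R_j$-filled. It exists by Lemma~\ref{lem:start}. For other $y$, put $\ell(y)=0$. We prove a drift inequality for $V=2^{-\ell}-2^{-J}\in[0,1]$. By stationarity, $\E V(Z_0)=\E V(Z_1)$, and we call this number $\bar V$.

Let $\mathcal A$ be the event that $Z_0$ and $Z_1$ are typical and $|D_0|\le R_{\ell(Z_1)}$. On $\mathcal A$, Lemma~\ref{lem:double} shows that $Z_0$ is $2R_{\ell(Z_1)}$-flat. By Lemma~\ref{lem:flat}, $\ell(Z_0)\ge\min(\ell(Z_1)+1,J)$, so $V(Z_0)\le V(Z_1)/2$. Hence
\[
\bar V\le\tfrac12\bar V+\Pr(\mathcal A^c).
\]
By Pinsker's inequality, replacing $P$ by $Q$ changes the probability of an event about $(X_0,X_1)$ by at most $\sqrt\eps$. Lemma~\ref{lem:balance} and the tail condition for filled points give
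\[
\Pr(\mathcal A^c)\le C\eta+\sqrt\eps+\int e^{-R_{\ell(y)}^2/4}\mu(dy)\le\tfrac14\bar V+Ce^{-R_J^2/4}.
\]
The last step uses $e^{-R_j^2/4}\le2^{-j-3}\le(2^{-j}-2^{-J})/4$ for $j<J$, which holds for $R_0\ge3$. So $\bar V$ and $\Pr(\mathcal A^c)$ are both at most $Ce^{-R_J^2/4}$.

Finally, $\Pr(\ell(Z_1)<J)\le2^{J+1}\bar V\le R_J\bar V$, and $Z_0$ is $R_J$-flat on $\mathcal A\cap\{\ell(Z_1)=J\}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:many}: Waypoint Distributions}\label{app:main}

Put $R=R_J$ and $\Omega=R/(8M)$. The exponent $\kappa>0$ may decrease from line to line. Define
\[
S_j=A^TD_j-D_{j-1}=(I+A^TA)Z_j-AZ_{j-1}-A^TZ_{j+1}.
\]
By Assumption~\ref{as:reg}, $\E|S_j|^2\le C$. We first show that the true posterior nearly satisfies Gaussian integration by parts.

\begin{lemma}\label{lem:stein}
For every real $\xi$ with $|\xi|\le\Omega$,
\[
\E\,\bigl|\E[(S_1-\ii\xi)e^{\ii\xi\cdot Z_1}\mid X_0,X_2]\bigr|\le C\eps^\kappa .
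\]
\end{lemma}

\begin{proof}
Write $Y=(S_1-\ii\xi)e^{\ii\xi\cdot Z_1}$. Let $\Pi$ and $\tilde\Pi$ be the laws of $Z_1$ given $(X_0,X_2)$ under the kernels $P$ and $Q$. By stationarity, the two laws of $(X_0,X_1,X_2)$ have relative entropy $2\mathcal E$. The chain rule and Pinsker's inequality give $\E\|\Pi-\tilde\Pi\|_1\le2\sqrt\eps$.

Fix the endpoints, and put $a=AZ_0-A^{-1}Z_2=D_0+A^{-1}D_1$. By \eqref{eq:bridge}, in the variable $v=Az_1-Z_2$, the law $\tilde\Pi$ is proportional to $f_0(v)\rho_{Z_2}(dv)$, where $f_0(v)=\varphi(a-A^{-1}v)$. Put $f_1=Yf_0$, regarding $Y$ as a function of $v$. Then
\[
\int f_0\,d\gamma\ge ce^{-|a|^2/2},\qquad\int f_1\,d\gamma=0.
\]
The first integral is the density of $\gN(0,I+A^{-1}A^{-T})$ at $a$. The second vanishes by integration by parts, because the gradient of $\log(f_0\varphi)$ with respect to $z_1$ is $-S_1$.

Suppose $Z_2$ is $R$-flat and $|a|\le R$. The substitution $v=A(a+x)$ shows that the Fourier transforms satisfy
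\[
|\hat f_0(\theta)|\le Ce^{-|A^T\theta|^2/2},\qquad|\hat f_1(\theta)|\le CRe^{-|A^T\theta-\xi|^2/4}.
\]
The Fourier transform of $\rho_{Z_2}-\gamma$ is bounded by $3$, and by \eqref{eq:fourier} it is at most $e^{-\lambda R^2/4}$ for $|\theta|\le R/4$. For $|\theta|>R/4$ we have $|A^T\theta-\xi|\ge|\theta|/(2M)$. Fourier inversion therefore gives
\[
\Bigl|\int f_l\,d(\rho_{Z_2}-\gamma)\Bigr|\le e^{-c_1R^2}\qquad(l=0,1)
\]
for some $c_1=c_1(k,M)\in(0,1]$.

Let $\mathcal G$ be the event that $Z_2$ is $R$-flat and $|a|^2\le c_1R^2$. It depends only on the endpoints. On $\mathcal G$, the normalizer $\int f_0\,d\rho_{Z_2}$ is at least $ce^{-c_1R^2/2}$, and $\sup_v|Y|^2f_0\le CR^2$. Hence
\[
\Bigl|\int Y\,d\tilde\Pi\Bigr|\le Ce^{-c_1R^2/2}\le C\eps^\kappa,\qquad\int|Y|^2d\tilde\Pi\le Ce^{R^2}\le C\eps^{-1/4}.
\]
Also $\E|Y|^2\le CR^2$. By Cauchy--Schwarz,
\[
\E\Bigl[\mathbf 1_{\mathcal G}\Bigl|\int Y\,d(\Pi-\tilde\Pi)\Bigr|\Bigr]\le\bigl(C\eps^{-1/4}\bigr)^{1/2}\bigl(2\sqrt\eps\bigr)^{1/2}\le C\eps^{1/8}.
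\]

It remains to handle $\mathcal G^c$. Lemmas~\ref{lem:balance} and~\ref{lem:most} and \eqref{eq:tail} give
\[
\Pr(|D_0|>r)\le Ce^{-R^2/5}+\sqrt\eps+Ce^{-2r^2/5}\qquad(r\le R),
\]
and the same holds for $D_1$. Taking $r=\sqrt{c_1}R/(1+M)$ shows that $\Pr(\mathcal G^c)\le C\eps^\kappa$. Thus $\E[|Y|\mathbf 1_{\mathcal G^c}]\le CR\eps^{\kappa/2}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put $W=Z_j-\bar z_j$, and write $\E'$ for expectation given $(X_0,X_{n+1})$. The vector $(S_1,\dots,S_n)$ equals $\Lambda((Z_1,\dots,Z_n)-\bar z)$, so
\[
W=\sum_l\Sigma_{jl}S_l .
\]
Thus $\E|W|^2\le C\Gamma^2$. Also $\Gamma\ge\|\Sigma_{jj}\|\ge(1+M^2)^{-1}$. Both errors are therefore at most $C\Gamma$, which proves the theorem unless $\eps$ is as small as Appendix~\ref{app:boot} requires. Assume from now on that it is.

By the Markov property, the law of $X_l$ given all the other states depends only on $X_{l-1}$ and $X_{l+1}$. Lemma~\ref{lem:stein} with $\xi=0$, stationarity and the tower property give $\E|\E'S_l|\le C\eps^\kappa$. This proves the bound on the mean.

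Next let $\chi(\xi)=\E'e^{\ii\xi\cdot W}$, so that $\nabla\chi(\xi)=\ii\sum_l\Sigma_{jl}\E'[S_le^{\ii\xi\cdot W}]$. In the $l$th term, condition on all states other than $X_l$. Apply Lemma~\ref{lem:stein} at frequency $0$ if $l\ne j$, and at frequency $\xi$ if $l=j$. This gives
\[
\E|\nabla\chi(\xi)+\Sigma_{jj}\xi\,\chi(\xi)|\le C\Gamma\eps^\kappa\qquad(|\xi|\le\Omega).
\]
Put $\chi_0(\xi)=e^{-\xi^T\Sigma_{jj}\xi/2}$. Integrating the derivative of $\chi(t\xi)/\chi_0(t\xi)$ over $t\in[0,1]$, and using $\chi_0(\xi)\le\chi_0(t\xi)$, we obtain
\begin{equation}\label{eq:cf}
\E|\chi(\xi)-\chi_0(\xi)|\le C\Omega\Gamma\eps^\kappa\qquad(|\xi|\le\Omega).
\end{equation}

Let $f$ be 1-Lipschitz with $f(0)=0$, and put $f_T(x)=f(x)\min(1,(2-|x|/T)_+)$. Then $f_T$ is 3-Lipschitz, $|f-f_T|\le|x|^2/T$, and $\|f_T\|_{L^1}\le CT^{k+1}$. Convolving $f_T$ with the probability density proportional to $H_0(\Omega x)^2$ changes it uniformly by at most $C/\Omega$, and confines its Fourier transform to $B(0,\Omega)$. By Kantorovich duality, the conditional Wasserstein distance is at most
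\[
\frac C\Omega+\frac{\E'|W|^2+\operatorname{tr}\Sigma_{jj}}{T}+CT^{k+1}\int_{|\xi|\le\Omega}|\chi-\chi_0|\,d\xi .
\]
Take $T=\Gamma^2\Omega$, use \eqref{eq:cf}, and absorb powers of $\Omega$ by decreasing $\kappa$. The expected distance is at most $C/\Omega+C\Gamma^{2k+3}\eps^\kappa$. It is also at most $C\Gamma$, and
\[
\min(\Gamma,\ \Gamma^{2k+3}\eps^\kappa)\le\Gamma^2\eps^{\kappa/(2k+2)}.
\]
Since $\Omega\ge c\sqrt{\log(1/\eps)}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
It suffices to treat $k=1$, since independent coordinates from Example~1 can be appended. Let $\mu_0=\gN(0,1/(\alpha^2-1))$ and $P_0(x,\cdot)=\gN(x/\alpha,1/\alpha^2)$. This chain is reversible, and $P_0(x,dy)\propto\varphi(\alpha x-y)\mu_0(dy)$. For large $\omega$, put
\[
g(x)=1+\tfrac12\cos\omega x,\qquad\delta=e^{-\omega^2/(2\alpha^2)},\qquad\tilde g(x)=(P_0g)(x)=1+\tfrac\delta2\cos(\omega x/\alpha).
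\]
Take $\psi=\mathrm{id}$ and the symmetric pair law proportional to $g(x)g(y)\mu_0(dx)P_0(x,dy)$. Then $\mu\propto g\tilde g\mu_0$, and
\[
P(x,dy)\propto g(y)P_0(x,dy),\qquad Q(x,dy)\propto g(y)\tilde g(y)P_0(x,dy).
\]
Hence $|dP/dQ-1|\le2\delta$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathcal E\le4\delta^2$. Choose $\omega$ so that $4\delta^2=\eps$.

The pair density is within an absolute constant factor of the Gaussian one. For the Gaussian chain, $\E D_0^2=1$. Its marginal has variance at least $\frac13$, so $\mu_0(B(z,1))\ge2e^{-3/2}\mu_0(z)$. Thus Assumption~\ref{as:reg} holds with an absolute constant $M$.

The true posterior is proportional to $g/\tilde g$ times $\gN(\bar z_1,\sigma^2)$, where $\sigma^2=1/(1+\alpha^2)$. Put $\theta=e^{-\omega^2\sigma^2/2}=(\eps/4)^{\alpha^2/(2+2\alpha^2)}$, so that $\delta=o(\theta)$. Gaussian integration gives, uniformly in the endpoints,
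\[
\E[Z_1\mid X_0,X_2]-\bar z_1=-\frac{\omega\sigma^2\theta\sin\omega\bar z_1}{2+\theta\cos\omega\bar z_1}+O(\delta).
\]
The law of $\bar z_1$ dominates a fixed multiple of a nondegenerate Gaussian. So $\E|\sin\omega\bar z_1|$ stays bounded away from $0$, and the first bound follows.

Similarly, $\cos\omega z$ has mean $\frac14+o(1)$ under the true posterior and mean $o(1)$ under the Gaussian. It is $\omega$-Lipschitz, so the distance is at least $1/(8\omega)$ for small $\eps$. Since $\omega=\alpha\sqrt{\log(4/\eps)}$, the second bound follows.
\end{proof}

\subsection{Checking the Assumptions}\label{app:examples}

Partition $\R^k$ into congruent cubes $U$ of diameter $1$, with centers $z_U$. Then $m\ge\mu(U)$ on $U$.

\paragraph{Bounded densities.}
With $b=1/(k+1)$, H\"older's inequality gives
\[
\E\Bigl[\Bigl(\frac{\mu(Z_0)}{m(Z_0)}\Bigr)^b\Bigr]\le\|\mu\|_\infty^b\sum_U\mu(U)^{1-b}
\le\|\mu\|_\infty^b\Bigl(\sum_U\mu(U)(1+|z_U|^2)\Bigr)^{1-b}\Bigl(\sum_U(1+|z_U|^2)^{-k}\Bigr)^b .
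\]
The right side is bounded in terms of $k$, $\|\mu\|_\infty$ and $\E|Z_0|^2$. Jensen's inequality handles smaller exponents, and $\E|D_0|^2\le(1+\|A\|)^2\E|Z_0|^2$.

\paragraph{The maze.}
Put $g=\mathbf 1_{\mathcal M}*\varphi\le1$ and $L=\int_{\mathcal M}g$. Since $|\mathcal M\setminus(\mathcal M+v)|=O(t^{k-1}|v|)$, we have $|\mathcal M|/L=1+O(1/t)$. The marginal is $\mu=\mathbf 1_{\mathcal M}g/L$, so $\nu\le g/L$ and
\[
\frac{dP(x,\cdot)}{dQ(x,\cdot)}(x')=\frac{L\nu(x)}{g(x)g(x')}\le\frac1{g(x')}.
\]
Hence $\mathcal E\le\E[1/g(X_1)]-1=|\mathcal M|/L-1=O(1/t)$. By symmetry, the other half of the symmetrized excess is the same. Finally, $\E|D_0|^2\le k|\mathcal M|/L$, and $\E[\mu(Z_0)/m(Z_0)]$ is at most $1/L$ times the number of cubes $U$ that meet $\mathcal M$. Both are bounded uniformly in $t$.

\end{document}
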